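# Understanding EMA in Diffusion Models: Averaging the Weights Averages the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are usually sampled from an exponential moving average (EMA) of their weights. Existing risk bounds for EMA describe the training loss, but EMA is used for its effect on the samples. We analyze this effect for score models that are linear in infinitely many features and trained by one-pass SGD, assuming that the target is realizable and that the feature covariance satisfies $\operatorname{tr}(H^{1/2})<\infty$. We show that (i) with an EMA of effective length $n$, the generated distribution matches every bounded statistic of the data at the rate $n^{-1/2}$, which no argument through total variation can give, and (ii) for small learning rates and expressive features, the generated value of a statistic equals, to first order, the EMA of that statistic over the training examples. We also show that (iii) averaging is necessary. On a nonparametric class of smooth densities, $N$ averaged steps give error $N^{-1/2}$, while the optimal error without averaging is of order $N^{-1/4}$ for horizon-free learning rate schedules and $\sqrt{\log N/N}$ for schedules tuned to the horizon.

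## 1 Introduction

Weight averaging is part of the standard recipe for diffusion models. Song and Ermon (2020) used EMA to remove color shifts and fluctuations of the Fréchet inception distance (FID). Karras et al. (2024) found FID to be very sensitive to the averaging length, and Hu et al. (2026) report that learning rate decay alone does not outperform a constant learning rate with EMA. Motivated by such models, Li and Gu (2025) proved instance-dependent excess risk bounds for SGD with EMA in high-dimensional linear regression.

A risk bound leaves open what EMA does to the generated distribution. The usual passage from loss to samples combines Girsanov's theorem with Pinsker's inequality (Chen et al., 2023), and bounds the error of a bounded statistic by the square root of the excess risk. This argument cannot distinguish two models with the same loss, although FID is poorly predicted by the loss (Razafindralambo et al., 2026). It is also limited to the slow rates of nonparametric density estimation.

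In this paper, we follow the noise of SGD through the sampler. Our contributions are as follows.

**Table 1.** Worst-case error of a bounded statistic of the generated distribution after $N$ steps, for the smooth densities of Section 5. Every entry is tight up to constants.

| Output | Learning rate | Error |
|---|---|---|
| Last iterate | Constant $\delta\ge 1/N$ | $\sqrt\delta+(N\delta)^{-1/2}$ |
| Last iterate | Best horizon-free schedule | $N^{-1/4}$ (lower bound for infinitely many $N$) |
| Last iterate | Best schedule for the given $N$ | $\sqrt{\log N/N}$ |
| EMA with parameter $\alpha\le1$ | Constant, independent of $N$ | $\sqrt{1-\alpha}+N^{-1/2}$ |

- We bound the error of every bounded statistic of a diffusion model trained by SGD with EMA (Theorem 4.1). The excess risk *sums* the variances of the eigen-subspaces, whereas a statistic sees only a *weighted average* of them. As a result, the FID of a bounded feature map decays as $1/n$.
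- We show that averaging the weights is equivalent to averaging the data (Theorem 4.3). In particular, one pass of averaged SGD can produce a generator that is consistent in KL divergence and has the asymptotic variance of the sample mean on each statistic.
- We determine the error of the last iterate up to constants for every schedule of sufficiently small learning rates (Theorem 5.2). None attains the rate of averaging.

The results concern the continuous-time stochastic sampler and models that are linear in their parameters. The sampler itself is nonlinear, and the data need not be Gaussian.

**Notations.** We write $\nu f=\int f\,d\nu$ and $\|z\|_H^2=\langle z,Hz\rangle$, and use $\|\cdot\|_F$ for the Hilbert–Schmidt norm. A *statistic* is a measurable map $f$ from $\mathbb R^d$ to a separable Hilbert space with $\|f\|\le1$ everywhere.

## 2 Related Work

**Averaged SGD in linear regression.** Polyak and Juditsky (1992) proved that averaging is asymptotically efficient in finite dimension. Dimension-free risk bounds are known for iterate and tail averaging (Dieuleveut and Bach, 2016; Zou et al., 2021; Zhao et al., 2026), EMA (Li and Gu, 2025), and horizon-free schedules with averaging (Meterez et al., 2026). Liu et al. (2023) studied inference on the regression function with averaged kernel SGD. For the last iterate, Ge et al. (2019) showed that horizon-free schedules are suboptimal infinitely often and that geometric decay loses at most a logarithm; see also Wu et al. (2022). Our lower bounds have a similar form, but they concern the generated distribution, where a regression error may cancel.

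**Statistical theory of diffusion models.** Oko et al. (2023) obtained nearly minimax rates in total variation and Wasserstein distance. Strasman et al. (2026) bounded the score error along SGD trajectories. Two works are closest to ours. Hurault et al. (2025) traced constant-stepsize SGD noise to the sampling error for Gaussian data and linear scores. Chewi et al. (2025) proved that the exact minimizer of the denoising loss is asymptotically efficient in finite-dimensional parametric families. We treat infinite-dimensional models and the one-pass algorithm. Block et al. (2023) showed that EMA suppresses the amplification of SGD noise in behavior cloning.

**Plug-in estimation.** It is classical that an undersmoothed estimator can estimate functionals at the parametric rate when a quadratic remainder is negligible (Newey, 1994; Bickel and Ritov, 2003). We show that a constant learning rate with EMA provides this undersmoothing for a diffusion model.

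## 3 Preliminaries

### 3.1 Diffusion Models and SGD with EMA

Let $X\sim\mu$ be a random vector in $\mathbb R^d$ with finite second moment. Given $X$, let $(Y_s)_{0\le s\le1}$ be a Brownian bridge from $0$ to $X$. Thus $Y_s$ is distributed as $sX+\sqrt{s(1-s)}Z$ with $Z\sim\mathcal N(0,I)$. Define the denoising target and the optimal drift by
$$U_s=\frac{X-Y_s}{1-s},\qquad u_*(s,y)=\mathbb E[U_s\mid Y_s=y].$$
We use the standard decompositions
$$dY_s=U_s\,ds+dB_s=u_*(s,Y_s)\,ds+dW_s,\tag{3.1}$$
where $B$ is a Brownian motion in the filtration generated by $X$ and $Y$, and $W$ is a Brownian motion in the filtration of $Y$ (Föllmer, 1985; Lehec, 2013). The second equation is the DDPM reverse process after a deterministic change of time and scale (see Koike, 2026).

Fix a terminal time $\tau\in(0,1]$, and let $\mu_\tau$ be the law of $Y_\tau$. The choice $\tau<1$ corresponds to a positive minimum noise level, and $\mu_1=\mu$. The model is
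$$u_w(s,y)=\Phi(s,y)w,$$
where $w$ lies in a separable Hilbert space $\mathcal H$ and $\Phi(s,y):\mathcal H\to\mathbb R^d$ is linear. The *generated distribution* $Q_w$ is the law at time $\tau$ of the solution of $d\hat Y_s=u_w(s,\hat Y_s)ds+d\hat W_s$ with $\hat Y_0=0$.

At iteration $t$, SGD draws a fresh example $X_t\sim\mu$ and $K$ independent pairs $s_j\sim\pi$, $Z_j\sim\mathcal N(0,I)$, where $\pi$ is a positive density on $[0,\tau]$. With $y_j=s_jX_t+\sqrt{s_j(1-s_j)}Z_j$, the update is
$$w_t=w_{t-1}-\frac{\delta_t}{K}\sum_{j=1}^K\frac{\Phi(s_j,y_j)^\top}{\pi(s_j)}\Big(u_{w_{t-1}}(s_j,y_j)-\frac{X_t-y_j}{1-s_j}\Big).$$
We also allow $K=\infty$, meaning that the average over $j$ is replaced by its expectation over $(s_j,Z_j)$. This corresponds to the integrated objective of Chewi et al. (2025). The initialization $w_0$ and the learning rates are deterministic.

The output is the normalized EMA with parameter $\alpha\in[0,1]$:
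$$\bar w_N=\sum_{t=1}^Nc_tw_t,\qquad c_t=\frac{\alpha^{N-t}}{\sum_{j=0}^{N-1}\alpha^j}.$$
The cases $\alpha=0$ and $\alpha=1$ are the last iterate and the uniform average. Normalization removes the weight $\alpha^N$ that Li and Gu (2025) place on $w_0$. The *effective length* is
$$n=\Big(\sum_tc_t^2\Big)^{-1}=\frac{1+\alpha}{1+\alpha^N}\sum_{j=0}^{N-1}\alpha^j=\Theta\Big(\min\Big\{N,\frac1{1-\alpha}\Big\}\Big).$$
Our proofs use only that $c_t$ is nondecreasing and $c_N\le2/n$. Up to constants, they therefore also cover tail averaging and the power-function profiles of Karras et al. (2024).

### 3.2 Assumptions

**Assumption 3.1 (Bounded features).** The map $\Phi$ is measurable, and $\|\Phi(s,y)\|_F^2\le R^2\min\{1,\pi(s)\}$.

**Assumption 3.2 (Realizability).** There is $w_*\in\mathcal H$ with $u_*=u_{w_*}$ for $s<\tau$.

**Assumption 3.3 (Denoising noise).** Either $K=\infty$, or $\operatorname{Cov}(U_s\mid Y_s)\preceq\kappa\pi(s)I$ for $s<\tau$. We set $\sigma^2=1+\kappa/K$, with $\kappa/K=0$ when $K=\infty$.

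Section 5 gives a feature map for which these assumptions hold for all sufficiently smooth positive densities on the torus, and for all distributions on the torus when $\tau<1$.

Let $H=\int_0^\tau\mathbb E[\Phi^\top\Phi(s,Y_s)]\,ds$, with positive eigenvalues $\lambda_i$ and corresponding unit eigenvectors $e_i$. The excess risk of $w$ is $\frac12\|w-w_*\|_H^2$, which bounds $\mathrm{KL}(\mu_\tau\|Q_w)$ by Girsanov's theorem.

To decompose a statistic into the same eigen-subspaces, define
$$S=\int_0^\tau\Phi(s,Y_s)^\top dW_s,\qquad S_i=\frac{\langle S,e_i\rangle}{\sqrt{\lambda_i}},\qquad f_i=\mathbb E[f(Y_\tau)S_i].$$
By Itô's isometry, $\mathbb E[S\otimes S]=H$, so the $S_i$ are centered and orthonormal. Bessel's inequality gives
$$\sum_i\|f_i\|^2\le\operatorname{Var}(f):=\mathbb E\|f(Y_\tau)-\mu_\tau f\|^2\le1.\tag{3.2}$$
We call $f$ *representable* if $\sum_i\|f_i\|^2=\operatorname{Var}(f)$. If the drifts $u_w$ are dense in $L^2(ds\,\mu_s(dy))$, then every statistic is representable (Lemma B.5).

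## 4 Main Results

In this section the learning rate is a constant $\delta\le1/R^2$. We write
$$\eta_0=w_0-w_*,\qquad\Lambda=2\sigma+R\|\eta_0\|.$$

### 4.1 Error of the Generated Statistics

**Theorem 4.1 (Upper bound).** Under Assumptions 3.1–3.3, every statistic $f$ satisfies
$$\mathbb E\|Q_{\bar w_N}f-\mu_\tau f\|\le\sqrt{\mathrm{EffectiveBias}+\mathrm{StatisticVar}(f)}+\mathrm{EffectiveBias}+\mathrm{EffectiveVar},$$
where
$$\mathrm{EffectiveBias}=\sum_i\lambda_i\langle\eta_0,e_i\rangle^2\Big(\sum_tc_t(1-\delta\lambda_i)^t\Big)^2\le\frac{2\|\eta_0\|^2}{n\delta},$$
$$\mathrm{EffectiveVar}=\Lambda^2\sum_i\min\Big\{\frac1n,\delta\lambda_i\Big\},\qquad\mathrm{StatisticVar}(f)=\Lambda^2\sum_i\|f_i\|^2\min\Big\{\frac1n,\delta\lambda_i\Big\}\le\frac{\Lambda^2}n.$$
Moreover, $\mathbb E\|\bar w_N-w_*\|_H^2\le\mathrm{EffectiveBias}+\mathrm{EffectiveVar}$.

Pinsker's inequality would give $\sqrt{\mathrm{EffectiveBias}+\mathrm{EffectiveVar}}$. Here the effective variance appears without a square root, and no smoothness of $f$ is required.

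For a statistic $\varphi$ with values in $\mathbb R^p$, let $\mathrm{FID}_\varphi$ be the squared 2-Wasserstein distance between the Gaussians that have the mean and covariance of $\varphi$ under $Q_{\bar w_N}$ and under $\mu_\tau$.

**Corollary 4.2.** Suppose also that $\operatorname{tr}(H^{1/2})<\infty$, and let
$$C_0=\Lambda+\sqrt{2/\delta}\,\|\eta_0\|+2\|\eta_0\|^2/\delta+\Lambda^2\sqrt\delta\operatorname{tr}(H^{1/2}).$$
Then $\mathbb E\|Q_{\bar w_N}f-\mu_\tau f\|\le C_0/\sqrt n$ for every statistic $f$. If $\operatorname{Cov}_{\mu_\tau}(\varphi)\succeq\gamma I$ with $\gamma>0$, then $\mathbb E\sqrt{\mathrm{FID}_\varphi}\le4C_0/\sqrt{\gamma n}$.

The first bound covers the probability of any fixed event and the maximum mean discrepancy of any kernel bounded by one. The proofs are in Appendix B.1.

### 4.2 Averaging the Weights Averages the Data

We next identify the leading term of the error. Let $\tilde f(x)=\mathbb E[f(Y_\tau)\mid X=x]$, so that $\tilde f=f$ when $\tau=1$.

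**Theorem 4.3 (Equivalence).** Suppose that Assumptions 3.1–3.3 hold and $\operatorname{tr}(H^{1/2})<\infty$. Consider a sequence of hyperparameters $(N,\alpha,\delta,K)$ along which
$$n\to\infty,\qquad\delta\sqrt n\to\infty,\qquad n\cdot\mathrm{EffectiveBias}\to0.$$
Then every representable real-valued statistic $f$ satisfies
$$\sqrt n\;\mathbb E\Big|Q_{\bar w_N}f-\sum_{t=1}^Nc_t\tilde f(X_t)\Big|\le\sqrt{\operatorname{Var}(f)}\Big(\sqrt{\kappa/K}+\sigma R\sqrt\delta\Big)+o(1).$$
The last two conditions follow from the first if $\delta$ is fixed, or if $\delta\to0$ sufficiently slowly, at a speed depending only on $H$ and $\eta_0$.

The proof is in Appendix B.2. Take $\tau=1$ and $K=\infty$, and let $\delta\to0$ slowly. The theorem and Lindeberg's central limit theorem give
$$Q_{\bar w_N}f=\sum_tc_tf(X_t)+o_P(n^{-1/2}),\qquad\sqrt n\,(Q_{\bar w_N}f-\mu f)\Rightarrow\mathcal N(0,\operatorname{Var}(f)).$$
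For $\alpha=1$, this is the nonparametric efficiency bound (van der Vaart, 1998, Chapter 25). The algorithm does not know $f$. It also does not simply reproduce the training set, since its expected KL divergence from the target is $o(n^{-1/2})$.

### 4.3 Discussion of the Two Variances

**Loss versus samples.** EMA caps the variance of every eigen-subspace at order $1/n$. The risk bound adds these variances, so it pays for the effective dimension $k^*=\#\{i:\lambda_i\ge1/(n\delta)\}$. A statistic weights them by $\|f_i\|^2$, and these weights sum to at most one. For $\lambda_i=i^{-a}$ with $a>2$, EMA reduces the effective variance by a factor of order $n^{1-1/a}$, but reduces the bound on the squared error of a statistic by a factor of order $n$.

**Which statistics benefit.** Without averaging, the variance in subspace $i$ is bounded at order $\delta\lambda_i$. The gain is therefore largest for statistics aligned with the top eigenvectors, which in Section 5 are the low-frequency ones. This is consistent with the removal of global color shifts observed by Song and Ermon (2020).

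## 5 Comparing EMA with Learning Rate Schedules

We now ask whether a learning rate schedule can replace averaging. We work with distributions on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Each of them is the reduction modulo $2\pi$ of a unique distribution
$$\mu=\rho\cdot\mathcal N(0,I),\qquad\rho\text{ periodic},$$
where $\rho$ may be a measure. Its drift is $u_*(s,\cdot)=\nabla\log P_{1-s}\rho$, where $P_h$ denotes convolution with $\mathcal N(0,hI)$.

Fix an integer $r>1+d/2$. In the *periodic model*, each coordinate of the drift has its own weights on the features
$$\theta\,(1+|j|+\|k\|^2)^{-r}\,(\cos+\sin)(js+\langle k,y\rangle),\qquad(j,k)\in\mathbb Z\times\mathbb Z^d.$$
The constant $\theta>0$ is chosen so that $\|\Phi\|_F\le1$, and $\pi$ is uniform. Constants in this section depend only on $d$ and $r$.

**Proposition 5.1.** The periodic model satisfies Assumption 3.1 with $R=1$, and $\operatorname{tr}(H^{1/2})\le M$ for a constant $M$. Furthermore:

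1. If $\tau=1$, Assumption 3.2 holds for every positive $\rho\in C^{2r+1}$. We have $\|w_*\|\le C\|\rho-1\|_{C^{2r+1}}$ whenever the latter norm is at most $1/2$.
2. If $\tau<1$, Assumptions 3.2 and 3.3 hold for every distribution on the torus and every $K\ge1$.
3. In both cases, every periodic statistic is representable.

Take $\tau=1$, $K=\infty$ and $w_0=0$. Let $\mathcal P$ be the class of the above targets that are realizable with $\|w_*\|\le1$. For an output $\hat w$, define
$$\mathrm{Err}(\hat w)=\sup_{\mu\in\mathcal P}\ \sup_{f:\mathbb R^d\to[-1,1]}\mathbb E|Q_{\hat w}f-\mu f|.$$

**Theorem 5.2 (Matching bounds without averaging).** There are constants $\delta_0\in(0,1/2]$ and $c,C>0$ with the following property. For any $\delta_1,\dots,\delta_N\in[0,\delta_0]$, let
$$T=\sum_t\delta_t,\qquad V=\max_{0\le\lambda\le1}\sum_t\delta_t^2\lambda^2\prod_{j=t+1}^N(1-\delta_j\lambda)^2.$$
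Then
$$c\Big(\sqrt V+\frac1{\sqrt{1+T}}\Big)\le\mathrm{Err}(w_N)\le C\Big(\sqrt V+\frac1{\sqrt{1+T}}\Big).$$

**Corollary 5.3.** Let $N\ge2$, and let all learning rates lie in $[0,\delta_0]$.

1. EMA with $\delta=\delta_0$ has $\mathrm{Err}(\bar w_N)=\Theta(n^{-1/2})$.
2. A constant learning rate $\delta\ge1/N$ has $\mathrm{Err}(w_N)=\Theta(\sqrt\delta+(N\delta)^{-1/2})$.
3. Every infinite schedule has $\limsup_NN^{1/4}\,\mathrm{Err}(w_N)\ge c/2$. The schedule $\delta_t=\delta_0/\sqrt t$ attains $O(N^{-1/4})$.
4. The minimum of $\mathrm{Err}(w_N)$ over schedules of length $N$ is $\Theta(\sqrt{\log N/N})$.

The proofs are in Appendices B.3, B.4 and D. The lower bounds use only the statistics $\sin(kx_1)$. They are worst-case statements, and the frequency $k$ may depend on the schedule.

**Comparison with arbitrary estimators.** No estimator improves on $N^{-1/2}$, by Le Cam's two-point argument with $\rho=1$ and $\rho=1+c'N^{-1/2}\sin x_1$. Thus EMA with $1-\alpha=O(1/N)$ is minimax optimal.

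**Comparison with total variation bounds.** The class $\mathcal P$ contains a ball of smoothness $\beta=2r+1$. The classical minimax rate in total variation on such a ball is $N^{-\beta/(2\beta+d)}$ (see, e.g., Tsybakov, 2009). Any analysis through total variation therefore loses a power of $N$ against part 1.

**Finitely many noise draws.** The rate $n^{-1/2}$ needs only $K=\lceil\log N\rceil$. Take $\tau=1-1/N$ and
$$\pi(s)=\frac1{2\tau}+\frac1{2(1-s)\log N}.$$
Then $R^2=2$ is admissible, and $\kappa=O(\log N)$ on $\mathcal P$ by (D.2). Output $\hat Y_\tau+\sqrt{1-\tau}Z$, and apply Corollary 4.2 to $P_{1-\tau}f$. Since $\|u_*\|\le1$, omitting the true drift on $[\tau,1]$ costs at most $N^{-1/2}$ by Pinsker's inequality.

## 6 Extension to Misspecified Models

Replace Assumption 3.2 by the following condition. The drift $u_*$ is bounded, some $w_*$ minimizes $\int_0^\tau\mathbb E\|u_w-u_*\|^2ds$, and $\Delta=u_{w_*}-u_*$ satisfies $\|\Delta(s,y)\|^2\le L^2\pi(s)$. Let $\varepsilon_{\rm app}^2=\int_0^\tau\mathbb E\|\Delta(s,Y_s)\|^2ds$.

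**Theorem 6.1.** Under this condition and Assumptions 3.1 and 3.3, the error bound of Theorem 4.1 holds with $\sigma$ replaced by $\sigma+L$ and with the additional term
$$\varepsilon_{\rm app}\Big(\operatorname{Var}(f)-\sum_i\|f_i\|^2\Big)^{1/2}+\varepsilon_{\rm app}^2.$$

The proof is in Appendix B.5. A representable statistic is thus affected by the approximation error only at second order.

## 7 Overview of Proof Techniques

**Linearizing the sampler.** The derivative of $w\mapsto Q_wf$ at $w_*$ is $\mathbb E[f(Y_\tau)S]$, by the likelihood-ratio formula (Fournié et al., 1999). We need a remainder bound that holds for all $w$, because $\bar w_N$ need not stay bounded in $\mathcal H$. If $D$ is the Girsanov density, then $D-1-\log D$ is nonnegative and its mean is the excess risk. This bounds the remainder by twice the excess risk, without any regularity of the learned drift.

**Bounding the noise in operator norm.** We write $\bar w_N-w_*$ as a deterministic term plus a martingale, which is the probabilistic form of the telescoping identity of Li and Gu (2025). Using a covariance estimate from Jain et al. (2017), we bound the covariance of each noise term by $\Lambda^2H$. Applying this bound in one direction, instead of taking its trace, removes the effective dimension.

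**Identifying the influence of one example.** The integrated gradient noise is $\mathbb E[S\mid X]$. This is a derivative form of the likelihood identity (Song et al., 2021; Chewi et al., 2025). Example $t$ enters subspace $i$ with a weight $\omega_t(\lambda_i)$, and so contributes $\mathbb E[\sum_i\omega_t(\lambda_i)f_iS_i\mid X=X_t]$ to the statistic. Under EMA, $\omega_t(\lambda)$ is close to $c_t$ for every fixed $\lambda>0$, and the sum reassembles into $c_t(\tilde f(X_t)-\mu_\tau f)$.

**Lower bounds.** We show that each scale of eigenvalues carries a constant fraction of the variance of some sinusoid. The noise at every scale is therefore visible in the samples. Without averaging, different scales are estimated from different portions of the data stream, which leads to the logarithmic loss.

## 8 Conclusion

For score models that are linear in their parameters, EMA gives every bounded statistic of the generated distribution the accuracy of an average over $n$ examples. Without averaging, no schedule of small learning rates attains the optimal rate uniformly over statistics. Our bound improves on Pinsker's inequality only when the excess risk is below one, and we do not know whether $\operatorname{tr}(H^{1/2})<\infty$ is necessary. Feature learning and deterministic samplers remain open.

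# Appendix

## A Additional Notations

We allow any learning rates with $\bar\delta=\max_t\delta_t\le1/R^2$ and any weights $c_t\ge0$ summing to one. Let $\eta_t=w_t-w_*$ and $\bar\eta=\bar w_N-w_*$. Then $\eta_t=(I-\delta_tA_t)\eta_{t-1}+\delta_t\xi_t$, where, with $\Phi_j=\Phi(s_j,y_j)$,
$$A_t=\frac1K\sum_j\frac{\Phi_j^\top\Phi_j}{\pi(s_j)},\qquad\xi_t=\frac1K\sum_j\frac{\Phi_j^\top}{\pi(s_j)}\Big(\frac{X_t-y_j}{1-s_j}-\Phi_jw_*\Big).$$
The pairs $(A_t,\xi_t)$ are i.i.d. We have $0\preceq A_t\preceq R^2I$ and $\mathbb EA_t=H$, and hence $\mathbb EA_t^2\preceq R^2H$.

Write $\eta_t=\eta_t^{\rm bias}+\eta_t^{\rm var}$. The first part starts at $\eta_0$ and omits $\xi_t$, and the second starts at zero and includes it. For $\lambda\in[0,R^2]$, define
$$b(\lambda)=\sum_tc_t\prod_{j=1}^t(1-\delta_j\lambda),\qquad G_t(\lambda)=\delta_t\sum_{k=t}^Nc_k\prod_{j=t+1}^k(1-\delta_j\lambda),$$
$$\omega_t(\lambda)=\lambda G_t(\lambda),\qquad v(\lambda)=\sum_t\omega_t(\lambda)^2.$$
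Each $G_t$ is nonnegative and nonincreasing. With $T=\sum_t\delta_t$, the definitions and a telescoping sum give
$$\omega_t(\lambda)\le\delta_t\lambda,\qquad\sum_t\omega_t(\lambda)=1-b(\lambda)\le\min\{1,T\lambda\},\qquad v(\lambda)\le\max_t\omega_t(\lambda).\tag{A.1}$$
Unrolling $\eta_t=(I-\delta_tH)\eta_{t-1}+\delta_t\zeta_t$ yields
$$\bar\eta=b(H)\eta_0+\sum_tG_t(H)\zeta_t,\qquad\zeta_t=\xi_t+(H-A_t)\eta_{t-1}.\tag{A.2}$$
For real-valued $f$, let $g=\mathbb E[f(Y_\tau)S]=\sum_i\sqrt{\lambda_i}f_ie_i$ and $g_t=G_t(H)g$. Then
$$\sum_t\|g_t\|_H^2=\sum_if_i^2v(\lambda_i),\qquad\langle g_t,S\rangle=\sum_i\omega_t(\lambda_i)f_iS_i.\tag{A.3}$$

## B Proof of Main Results

Lemmas B.1–B.5 are proved in Appendix C, and Lemma B.6 in Appendix D.

### B.1 Proof of Theorem 4.1 and Corollary 4.2

**Lemma B.1 (Linearization).** Suppose that $u_*$ is bounded, and let $e=u_w-u_*$. Every statistic $f$ satisfies
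$$\Big\|Q_wf-\mu_\tau f-\mathbb E\Big[f(Y_\tau)\int_0^\tau\langle e(s,Y_s),dW_s\rangle\Big]\Big\|\le\int_0^\tau\mathbb E\|e(s,Y_s)\|^2ds.$$
Under Assumption 3.2, the linear term is $\Gamma(w-w_*)$, where $\Gamma z=\sum_i\sqrt{\lambda_i}\langle z,e_i\rangle f_i$, and the right-hand side is $\|w-w_*\|_H^2$.

**Lemma B.2 (Additive noise).** The vector $\bar\xi_t=\mathbb E[\xi_t\mid X_t]$ equals $\mathbb E[S\mid X=x]$ evaluated at $x=X_t$. Hence $\mathbb E\xi_t=0$. For every $z\in\mathcal H$,
$$\mathbb E\langle z,\xi_t-\bar\xi_t\rangle^2\le\frac\kappa K\|z\|_H^2,\qquad\mathbb E\langle z,\xi_t\rangle^2\le\sigma^2\|z\|_H^2.$$

**Lemma B.3 (Multiplicative noise).** For every $z\in\mathcal H$,
$$\mathbb E\langle z,(H-A_t)\eta^{\rm var}_{t-1}\rangle^2\le\sigma^2R^2\bar\delta\,\|z\|_H^2,$$
$$\mathbb E\langle z,(H-A_t)\eta^{\rm bias}_{t-1}\rangle^2\le R^2\min\big\{\|\eta_0\|^2\|z\|_H^2,\ \|z\|^2\,\mathbb E\|\eta^{\rm bias}_{t-1}\|_H^2\big\}.$$
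Moreover, $\sum_t\delta_t\mathbb E\|\eta^{\rm bias}_{t-1}\|_H^2\le\|\eta_0\|^2$.

**Lemma B.4 (EMA filters).** For EMA with constant $\delta$ and $\lambda\in(0,R^2]$,
$$v(\lambda)\le\min\Big\{\frac1n,\delta\lambda\Big\},\qquad\omega_t(\lambda)\le\min\Big\{\frac2n,\delta\lambda\Big\},\qquad b(\lambda)\le\min\Big\{1,\frac2{n\delta\lambda}\Big\},$$
$$\sum_t(\omega_t(\lambda)-c_t)^2\le\min\Big\{\frac4n,\frac8{(n\delta\lambda)^2}\Big\}.$$

*Proof of Theorem 4.1.* The $\zeta_t$ are martingale differences. By Lemmas B.2 and B.3 and the triangle inequality in $L^2$, we have $\mathbb E\langle z,\zeta_t\rangle^2\le\Lambda^2\|z\|_H^2$. The terms of (A.2) are orthogonal, so
$$\mathbb E\bar\eta=b(H)\eta_0,\qquad\mathbb E\|\bar\eta-\mathbb E\bar\eta\|_H^2\le\Lambda^2\sum_iv(\lambda_i).\tag{B.1}$$
Let $\mathcal B=\|b(H)\eta_0\|_H^2$. By (3.2), $\|\Gamma\,\mathbb E\bar\eta\|^2\le\mathcal B$. Applying (A.3) to each coordinate of $f$ in an orthonormal basis and summing, we obtain
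$$\mathbb E\|\Gamma\bar\eta\|^2\le\mathcal B+\Lambda^2\sum_i\|f_i\|^2v(\lambda_i).$$
Lemma B.1, applied to each realization of $\bar w_N$, now gives
$$\mathbb E\|Q_{\bar w_N}f-\mu_\tau f\|\le\Big(\mathcal B+\Lambda^2\sum_i\|f_i\|^2v(\lambda_i)\Big)^{1/2}+\mathcal B+\Lambda^2\sum_iv(\lambda_i).\tag{B.2}$$
This holds for all schedules and weights allowed in Appendix A. For EMA, $\mathcal B$ is the effective bias. Lemma B.4 bounds $v$ and gives $\lambda b(\lambda)^2\le2/(n\delta)$. ∎

*Proof of Corollary 4.2.* The first claim follows from $\min\{1/n,\delta\lambda_i\}\le\sqrt{\delta\lambda_i/n}$ and $n\ge1$.

For the second, let $(m,\Sigma)$ and $(m',\Sigma')$ be the true and generated mean and covariance of $\varphi$. Coupling the two Gaussians through the same standard normal vector gives
$$\sqrt{\mathrm{FID}_\varphi}\le\|m-m'\|+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F.$$
If $x,x'$ are eigenvectors of $\Sigma,\Sigma'$ with eigenvalues $a,a'$, then
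$$x^\top(\Sigma-\Sigma')x'=(\sqrt a+\sqrt{a'})\,x^\top(\Sigma^{1/2}-\Sigma'^{1/2})x'.$$
Hence $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F\le\|\Sigma-\Sigma'\|_F/\sqrt\gamma$. Finally,
$$\|\Sigma-\Sigma'\|_F\le\|(Q_{\bar w_N}-\mu_\tau)(\varphi\varphi^\top)\|_F+2\|m-m'\|.$$
Apply the first claim to $\varphi$ and $\varphi\varphi^\top$, and use $\gamma\le1$. ∎

### B.2 Proof of Theorem 4.3

We first record the criterion for representability used in Sections 3 and 5.

**Lemma B.5.** For a real-valued statistic $f$, let $F(s,y)=\mathbb E[f(Y_\tau)\mid Y_s=y]$. Then
$$f(Y_\tau)-\mu_\tau f=\int_0^\tau\langle\nabla F(s,Y_s),dW_s\rangle.$$
If $\nabla F$ lies in the closure of $\{u_w\}$ in $L^2(ds\,\mu_s(dy))$, then $f$ is representable.

*Proof of Theorem 4.3.* Let $x_i=n\delta\lambda_i/2$, which tends to infinity for each $i$. By Lemma B.4,
$$n\cdot\mathrm{EffectiveBias}\le\frac2\delta\sum_i\langle\eta_0,e_i\rangle^2\min\{x_i,1/x_i\}.$$
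For fixed $\delta$, this tends to zero by dominated convergence. The right-hand side depends on the hyperparameters only through $(n,\delta)$. A diagonal argument therefore proves the last sentence of the theorem.

The terms $\sqrt n\min\{1/n,\delta\lambda_i\}$ tend to zero and are dominated by the summable sequence $\sqrt{\lambda_i}/R$. Thus $\mathbb E\|\bar\eta\|_H^2=o(n^{-1/2})$. Also, $|\langle g,b(H)\eta_0\rangle|\le\sqrt{\mathrm{EffectiveBias}}=o(n^{-1/2})$.

By Lemma B.1 and (A.2), the difference $Q_{\bar w_N}f-\sum_tc_t\tilde f(X_t)$ therefore equals $E_1+E_2+E_3+E_4$ up to an error $o(n^{-1/2})$ in $L^1$, where
$$E_1=\sum_t\big[\langle g_t,\bar\xi_t\rangle-c_t(\tilde f(X_t)-\mu_\tau f)\big],\qquad E_2=\sum_t\langle g_t,\xi_t-\bar\xi_t\rangle,$$
$$E_3=\sum_t\langle g_t,(H-A_t)\eta^{\rm var}_{t-1}\rangle,\qquad E_4=\sum_t\langle g_t,(H-A_t)\eta^{\rm bias}_{t-1}\rangle.$$
Each is a sum of martingale differences.

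**The term $E_1$.** Representability gives $f(Y_\tau)-\mu_\tau f=\sum_if_iS_i$. By Lemma B.2 and (A.3), the $t$-th summand is
$$\mathbb E\Big[\sum_i(\omega_t(\lambda_i)-c_t)f_iS_i\ \Big|\ X=X_t\Big].$$
Conditional expectation contracts $L^2$, and the $S_i$ are orthonormal. By Lemma B.4 and dominated convergence,
$$n\,\mathbb EE_1^2\le\sum_if_i^2\min\Big\{4,\frac8{n\delta^2\lambda_i^2}\Big\}\to0.$$

**The terms $E_2$ and $E_3$.** By (A.3), $\sum_t\|g_t\|_H^2\le\operatorname{Var}(f)/n$. Lemmas B.2 and B.3 give
$$n\,\mathbb EE_2^2\le\frac\kappa K\operatorname{Var}(f),\qquad n\,\mathbb EE_3^2\le\sigma^2R^2\delta\operatorname{Var}(f).$$

**The term $E_4$.** By Lemma B.4,
$$\|g_t\|^2=\sum_i\frac{f_i^2\omega_t(\lambda_i)^2}{\lambda_i}\le\frac{2\delta}n\sum_if_i^2\min\{x_i,1/x_i\}.$$
Lemma B.3 then gives
$$n\,\mathbb EE_4^2\le2R^2\|\eta_0\|^2\sum_if_i^2\min\{x_i,1/x_i\}\to0.$$
Adding the four bounds completes the proof. ∎

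### B.3 Proof of Theorem 5.2

Here $R=\sigma=1$, $\Lambda\le3$ and $\lambda_i\le1$.

**Lemma B.6 (Sinusoids).** Let $f(x)=\sin(kx_1)$ for an integer $k\ge1$, and compute $g$, $\lambda_i$ and $f_i$ for the target $\mathcal N(0,I)$. There are constants $C_1,c_1>0$ and $c_2\in(0,1/2]$ such that:

1. $\|g\|\le C_1k^{-2r}$ and $\operatorname{Var}(f)\ge2/5$.
2. For every $\lambda_*\in(0,1]$, some $k$ satisfies $\sum_{i:\,c_1\lambda_*\le\lambda_i\le\lambda_*}f_i^2\ge1/5$.
3. If $0<\varepsilon\le c_2k^{-2r}$, then $\mu'=(1+\varepsilon f)\mathcal N(0,I)$ belongs to $\mathcal P$. Its parameter $w'$ and covariance $H'$ satisfy $\|w'\|_{H'}\le2\varepsilon$.

*Proof of Theorem 5.2.* For arbitrary weights, set $V=\max_{[0,1]}v$. For the last iterate, this is the quantity in the theorem. By (A.1) and Proposition 5.1, every target satisfies
$$\sum_iv(\lambda_i)\le\sum_i\min\{V,\delta_0\lambda_i\}\le M\sqrt{\delta_0V}.\tag{B.3}$$
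For the last iterate and $\lambda\le1$, we have $\lambda b(\lambda)^2\le\lambda e^{-\lambda T}\le1/(1+T)$. The upper bound follows from (B.2) and (B.3). We prove the lower bound for arbitrary weights.

**Step 1: variance.** We may assume $V>0$. Take the target $\mathcal N(0,I)$, for which $w_*=\eta_0=0$ and $\Lambda=2$. Let $\lambda_*$ maximize $v$, and choose $f$ by Lemma B.6(2). This $f$ has mean zero.

The variables $J_t=\langle g_t,\xi_t\rangle$ are centered, and $J_t$ depends only on $X_t$. Since $K=\infty$ and $\tau=1$, Lemma B.2 gives $\mathbb E[f(X_t)\xi_t]=g$. Therefore
$$p_t:=\mathbb E[J_tf(X_t)]=\sum_if_i^2\lambda_iG_t(\lambda_i)\ge\frac{c_1}5\,\omega_t(\lambda_*),$$
where the inequality uses that $G_t$ is nonnegative and nonincreasing. Hence $\|p\|_2\ge c_1\sqrt V/5$.

To obtain an $L^1$ bound, we use the classical Riesz product
$$\Pi=\prod_t\Big(1+\mathrm i\,\frac{p_tf(X_t)}{\|p\|_2}\Big).$$
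It satisfies $|\Pi|\le\sqrt e$, and independence gives $\mathbb E[\Pi\sum_tJ_t]=\mathrm i\|p\|_2$. Thus $\mathbb E|\sum_tJ_t|\ge c_1\sqrt V/10$.

By (A.2), (A.3) and Lemma B.3, the $L^2$ norm of $\langle g,\bar\eta\rangle-\sum_tJ_t$ is at most $\sqrt{\delta_0V}$. By (B.1) and (B.3), the remainder in Lemma B.1 has $L^1$ norm at most $4M\sqrt{\delta_0V}$. Choosing $\delta_0\le1/2$ with $(1+4M)\sqrt{\delta_0}\le c_1/20$, we obtain
$$\mathrm{Err}(\bar w_N)\ge\frac{c_1}{20}\sqrt V.\tag{B.4}$$

**Step 2: bias.** Let $k$ be the smallest positive integer with $k^{2r}\ge(10C_1+20)\sqrt{1+T}$. Set $f=\sin(kx_1)$ and $\varepsilon=c_2k^{-2r}$, so that $\varepsilon=\Theta((1+T)^{-1/2})$. Train on the target $\mu'$ of Lemma B.6(3), for which $\mu'f\ge2\varepsilon/5$.

By (B.1), $\mathbb E\bar w_N=(I-b(H'))w'$. By (A.1), $(1-b(\lambda))^2\le\min\{1,T\lambda\}$. Together with (B.1) and (B.3), this gives
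$$\|\mathbb E\bar w_N\|\le2\varepsilon\sqrt T,\qquad\mathbb E\|\bar w_N\|_{H'}^2\le4\varepsilon^2+9M\sqrt V.$$
The map $w\mapsto Q_w$ does not depend on the target, so we may apply Lemma B.1 at the target $\mathcal N(0,I)$. Its covariance satisfies $H\preceq2H'$, because $\mathcal N(0,I)\le2\mu'$ as measures. Hence
$$\mathbb EQ_{\bar w_N}f\le\|g\|\,\|\mathbb E\bar w_N\|+2\,\mathbb E\|\bar w_N\|_{H'}^2\le\varepsilon\big(2C_1k^{-2r}\sqrt T+8\varepsilon\big)+18M\sqrt V.$$
The bracket is at most $1/5$ by the choice of $k$. Thus $\mathrm{Err}(\bar w_N)\ge\varepsilon/5-18M\sqrt V$. Combining this with (B.4) proves the lower bound. ∎

### B.4 Proof of Corollary 5.3

**Part 1.** The upper bound is Corollary 4.2. Since $\omega_t(1)\ge\delta_0c_t$, we have $V\ge\delta_0^2/n$, and (B.4) gives the lower bound.

**Part 2.** Here $v(\lambda)=\delta\lambda(1-(1-\delta\lambda)^{2N})/(2-\delta\lambda)$. Hence $V=\Theta(\delta)$, while $T=N\delta$.

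For the remaining parts, let $D_t=1+\sum_{j=t+1}^N\delta_j$. For the last iterate and $\lambda\le1$, we have $\omega_t(\lambda)\le\delta_t\lambda e^{-\lambda(D_t-1)}\le\delta_t/D_t$. By (A.1),
$$V\le\max_t\,\delta_t/D_t.\tag{B.5}$$

**Part 3.** For $\delta_t=\delta_0/\sqrt t$, we have $T=\Theta(\sqrt N)$. Treating $t<N/2$ and $t\ge N/2$ separately in (B.5) gives $V=O(N^{-1/2})$.

For the lower bound, let $T_N$ and $a_N$ be the values of $T$ and $v(1)$ at horizon $N$. Suppose that $\mathrm{Err}(w_N)\le(c/2)N^{-1/4}$ for all large $N$. Theorem 5.2 then gives
$$a_N\le\frac1{4\sqrt N},\qquad1+T_N\ge4\sqrt N.$$
The recursion $a_t=(1-\delta_t)^2a_{t-1}+\delta_t^2$ implies
$$\delta_t^2\le a_t-a_{t-1}+2\delta_ta_{t-1}\le a_t-a_{t-1}+\delta_t^2/2+2a_{t-1}^2.$$
Summing over $m<t\le2m$ gives $\sum\delta_t^2\le2a_{2m}+1/4\le1$ for large $m$. By Cauchy–Schwarz, $T_{2m}-T_m\le\sqrt m$. Along powers of two, it follows that $T_N\le\sqrt N/(\sqrt2-1)+O(1)$. This contradicts $1+T_N\ge4\sqrt N$.

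**Part 4.** For the geometric schedule $\delta_t=\delta_0N^{-t/N}$, we have
$$\delta_t=\delta_0/N+(N^{1/N}-1)(D_t-1),\qquad0\le t\le N.$$
Thus $T=\Theta(N/\log N)$, and (B.5) gives $V=O(\log N/N)$.

Now consider any schedule. If $1+T\le\sqrt N$, the error is $\Omega(N^{-1/4})$, which suffices. Otherwise, note that for $1/(4D_t)\le\lambda\le1/(2D_t)$,
$$\omega_t(\lambda)\ge\delta_t\lambda(1-\lambda D_t)\ge\frac{\delta_t}{8D_t}.$$
Therefore
$$V\log(4(1+T))\ge\int_{1/(4(1+T))}^1v(\lambda)\frac{d\lambda}\lambda\ge\frac{\log2}{64}\sum_t\frac{\delta_t^2}{D_t^2}\ge\frac{\log2}{64}\cdot\frac{\log^2(1+T)}N.$$
The last step uses Cauchy–Schwarz and $\delta_t/D_t\ge\log(D_{t-1}/D_t)$. Since $1+T>\sqrt N$, we conclude that $V=\Omega(\log N/N)$. ∎

### B.5 Proof of Theorem 6.1

Optimality of $w_*$ gives $\int_0^\tau\mathbb E[\Phi^\top\Delta]\,ds=0$. The noise $\xi_t$ is now the noise of Lemma B.2 minus an average of terms $\Phi^\top\Delta/\pi$. These terms are centered, and their second moment in a direction $z$ is
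$$\int_0^\tau\frac{\mathbb E\langle\Phi z,\Delta\rangle^2}{\pi(s)}ds\le L^2\|z\|_H^2.$$
Averaging does not increase this bound. Hence Lemma B.3 and the bounds on $\bar\eta$ in Appendix B.1 hold with $\sigma+L$ in place of $\sigma$.

Apply Lemma B.1 with $e=\Phi\bar\eta+\Delta$. By orthogonality, the remainder is at most $\|\bar\eta\|_H^2+\varepsilon_{\rm app}^2$. The additional linear term is $\mathbb E[f(Y_\tau)\int\langle\Delta,dW\rangle]$. This integral is centered, has variance $\varepsilon_{\rm app}^2$, and is orthogonal to every $S_i$. We may therefore replace $f(Y_\tau)$ by $f(Y_\tau)-\mu_\tau f-\sum_if_iS_i$ and apply Cauchy–Schwarz. ∎

## C Proof of Lemmas in Appendix B

*Proof of Lemma B.1.* Let $J=\int_0^\tau\langle e,dW\rangle$, $q=\int_0^\tau\|e\|^2ds$ and $D=\exp(J-q/2)$, with $e$ evaluated along $Y$. Both drifts are bounded. Girsanov's theorem and weak uniqueness therefore give $\mathbb ED=1$ and $Q_wf=\mathbb E[Df(Y_\tau)]$. Write
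$$D-1-J=(D-1-\log D)-q/2.$$
Both $D-1-\log D$ and $q/2$ are nonnegative, and both have mean $\mathbb Eq/2$. Hence $\mathbb E|D-1-J|\le\mathbb Eq$, and the claim follows from $\|f\|\le1$. Under realizability, $J=\langle S,w-w_*\rangle$. ∎

*Proof of Lemma B.2.* By (3.1),
$$S=\int_0^\tau\Phi^\top(U_s-u_*)\,ds+\int_0^\tau\Phi^\top dB_s.$$
The first integral converges in $L^1$, because $\mathbb E\|U_s\|\le\mathbb E\|X\|+\sqrt{d/(1-s)}$. Its conditional mean given $X=X_t$ is $\bar\xi_t$. The second integral has conditional mean zero given $X$. This proves the identity, and Jensen's inequality gives $\mathbb E\langle z,\bar\xi_t\rangle^2\le\|z\|_H^2$.

For finite $K$, the vector $\xi_t$ averages $K$ terms that are i.i.d. given $X_t$. By Assumption 3.3, the second moment of each term in direction $z$ is
$$\int_0^\tau\frac{\mathbb E\langle\Phi z,U_s-u_*\rangle^2}{\pi(s)}ds\le\kappa\|z\|_H^2.$$
This gives the first inequality. The second follows because $\bar\xi_t$ and $\xi_t-\bar\xi_t$ are uncorrelated. ∎

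*Proof of Lemma B.3.* If $\eta$ is independent of $A_t$, then $\mathbb E\langle z,(H-A_t)\eta\rangle^2\le\mathbb E\langle z,A_t\eta\rangle^2$. The latter has the two bounds
$$\mathbb E\langle z,A_t\eta\rangle^2\le\|\mathbb E[\eta\otimes\eta]\|_{\rm op}\,\mathbb E\|A_tz\|^2\le R^2\|\mathbb E[\eta\otimes\eta]\|_{\rm op}\|z\|_H^2,$$
$$\mathbb E\langle z,A_t\eta\rangle^2\le\mathbb E[\langle z,A_tz\rangle\langle\eta,A_t\eta\rangle]\le R^2\|z\|^2\,\mathbb E\|\eta\|_H^2.$$
Since $\|(I-\delta_tA_t)\eta\|^2\le\|\eta\|^2-\delta_t\langle\eta,A_t\eta\rangle$, we have $\|\eta_t^{\rm bias}\|\le\|\eta_0\|$. Taking expectations and summing proves the last claim of the lemma.

It remains to show that $\Sigma_t=\mathbb E[\eta_t^{\rm var}\otimes\eta_t^{\rm var}]\preceq\bar\delta\sigma^2I$. This holds for $t=0$. The vector $\eta^{\rm var}_{t-1}$ is centered and independent of $(A_t,\xi_t)$, so by induction
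$$\Sigma_t=\mathbb E[(I-\delta_tA_t)\Sigma_{t-1}(I-\delta_tA_t)]+\delta_t^2\mathbb E[\xi_t\otimes\xi_t]\preceq\bar\delta\sigma^2(I-\delta_tH)+\delta_t^2\sigma^2H\preceq\bar\delta\sigma^2I.$$
∎

*Proof of Lemma B.4.* Extend $c$ by zero beyond $N$. Then
$$\omega_t(\lambda)=\sum_{j\ge0}\delta\lambda(1-\delta\lambda)^jc_{t+j}$$
is an average of shifts of $c$, with mean shift at most $1/(\delta\lambda)$. Hence $\|\omega\|_2\le\|c\|_2$ and $\omega_t\le c_N\le2/n$. With (A.1), this gives the first two bounds. The third follows from $b(\lambda)\le c_N\sum_{t\ge1}(1-\delta\lambda)^t$.

Since $c$ is nondecreasing up to $N$, we have $\sum_{t\ge1}(c_{t+1}-c_t)^2\le2c_N^2$. A shift by $j$ therefore moves $c$ by at most $\sqrt2\,jc_N$ in $\ell_2$, and $\|\omega-c\|_2\le\sqrt2\,c_N/(\delta\lambda)$. We also have $\|\omega-c\|_2\le2\|c\|_2$. ∎

*Proof of Lemma B.5.* Given $Y_\tau=z$, the law of $Y_s$ is $\mathcal N(sz/\tau,\,s(1-s/\tau)I)$. By Bayes' rule, $F$ is a ratio of Gaussian integrals against finite measures, so it is smooth on $(0,\tau)\times\mathbb R^d$.

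The process $Y$ is Markov, so $F(s,Y_s)$ is a bounded martingale, and Itô's formula gives $dF=\langle\nabla F,dW\rangle$. As $s\uparrow\tau$, this martingale converges to $f(Y_\tau)$, because $Y$ has continuous paths. As $s\downarrow0$, it converges to $\mu_\tau f$ by Blumenthal's zero-one law, because the law of $Y$ is equivalent to Wiener measure. This proves the representation.

If $\nabla F$ is an $L^2$ limit of drifts $u_w$, Itô's isometry places $f(Y_\tau)-\mu_\tau f$ in the closed span of the $S_i$. Equality then holds in Bessel's inequality. ∎

## D Properties of the Periodic Model

**Lemma D.1.** Let $u:[0,\tau]\times\mathbb T^d\to\mathbb R^d$ have $r$ continuous derivatives in $s$ and $2r$ continuous derivatives in $y$. Then $u=u_w$ for some $w$ with
$$\|w\|\le C_\tau\Big(\sum_{a\le r}\|\partial_s^au\|_{L^2}+\sum_{|\beta|\le2r}\|\partial_y^\beta u\|_{L^2}\Big),\tag{D.1}$$
where the norms use Lebesgue measure. Conversely, every $w$ satisfies $\sum_{|\beta|\le2r}\|\partial_y^\beta u_w\|_{L^2}\le C\|w\|$.

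*Proof.* Higher-order reflection and a cutoff give a linear extension from $[0,\tau]$ to $\mathbb R/2\pi\mathbb Z$ that is bounded in $L^2$ and in the Sobolev norm of order $r$. Applied in the variable $s$, it commutes with $\partial_y$. The functions $(\cos+\sin)(js+\langle k,y\rangle)$ form an orthonormal basis of real $L^2(\mathbb T^{1+d})$ with the uniform probability measure. Both claims follow from Parseval's identity and
$$(1+|j|+\|k\|^2)^{2r}=\Theta(1+j^{2r}+\|k\|^{4r}).$$
∎

*Proof of Proposition 5.1.* Let $\{\phi_m\}$ be the vector-valued features, and let $\{z_m\}$ be the corresponding coordinate basis of $\mathcal H$. Then
$$\operatorname{tr}(H^{1/2})\le\sum_m\|z_m\|_H\le\sum_m\sup\|\phi_m\|=:M,$$
which is finite because $r>1+d/2$.

For part 1, use $\partial_sP_{1-s}\rho=-\frac12\sum_l\partial_{y_l}^2P_{1-s}\rho$. Each derivative of $u_*=\nabla\log P_{1-s}\rho$ in (D.1) is a sum of products of one or more factors $P_{1-s}(\partial^\beta\rho)/P_{1-s}\rho$ with $1\le|\beta|\le2r+1$. Each factor is at most $\|\rho-1\|_{C^{2r+1}}/\min\rho$ in absolute value. Lemma D.1 applies.

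For part 2, $P_{1-s}\rho$ is smooth and positive on $[0,\tau]\times\mathbb T^d$, so Lemma D.1 applies again. The conditional law of $X$ given $Y_s=y$ is proportional to $e^{-\|x-y\|^2/(2(1-s))}\rho(dx)$. Differentiating its mean gives
$$\operatorname{Cov}(U_s\mid Y_s=y)=\frac I{1-s}+\nabla u_*(s,y).\tag{D.2}$$
Since $\sum_m\sup\|\nabla\phi_m\|^2<\infty$, we have $\|\nabla u_*\|\le C\|w_*\|$. This verifies Assumption 3.3.

For part 3, if $f$ is real-valued and periodic, then $F=P_{\tau-s}(fP_{1-\tau}\rho)/P_{1-s}\rho$ is periodic. Trigonometric polynomials are dense in $L^2$ of every finite measure on $[0,\tau]\times\mathbb T^d$, so Lemma B.5 applies. Vector-valued statistics are treated coordinatewise. ∎

*Proof of Lemma B.6.* For the target $\mathcal N(0,I)$, we have $Y=W$ and $\operatorname{Var}(f)=(1-e^{-2k^2})/2\ge2/5$. Moreover,
$$F(s,y)=e^{-k^2(1-s)/2}\sin(ky_1),\qquad\partial_{y_1}F=h(s)\cos(ky_1),$$
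where $h(s)=ke^{-k^2(1-s)/2}$ satisfies $\int_0^1h^2\le1$.

**Part 1.** By Lemma B.5 and Itô's isometry,
$$\langle g,w\rangle=\int_0^1h(s)\,\mathbb E\big[(u_w)_1(s,W_s)\cos(k(W_s)_1)\big]ds.$$
The interval $s\le1/2$ contributes at most $ke^{-k^2/4}\|w\|$. For $s\ge1/2$, the density of $W_s$ on the torus has uniformly bounded derivatives up to order $2r$. Integrating by parts $2r$ times in $y_1$ bounds the absolute value of the expectation by
$$Ck^{-2r}\sum_{a\le2r}\|\partial_{y_1}^au_w(s,\cdot)\|_{L^2(\mathbb T^d)}.$$
Cauchy–Schwarz in $s$ and Lemma D.1 give $|\langle g,w\rangle|\le C_1k^{-2r}\|w\|$.

**Part 2.** By (D.1), $\nabla F=u_z$ for some $z$ with $\|z\|\le C_1k^{2r}$, after enlarging $C_1\ge1$. Thus $f(Y_1)=\langle z,S\rangle$ and $f_i=\sqrt{\lambda_i}\langle z,e_i\rangle$. Together with part 1, this gives
$$\sum_if_i^2\ge\frac25,\qquad\sum_i\lambda_if_i^2\le C_1^2k^{-4r},\qquad\sum_i\frac{f_i^2}{\lambda_i}\le C_1^2k^{4r}.$$
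Let $C_2=10C_1^2$. By Markov's inequality, the weights $f_i^2$ put mass at least $1/5$ on eigenvalues in $[k^{-4r}/C_2,\ C_2k^{-4r}]$. Choose the smallest $k$ with $C_2k^{-4r}\le\lambda_*$. Then $k\ge2$, and minimality gives $k^{-4r}/C_2\ge c_1\lambda_*$ with $c_1=2^{-4r}C_2^{-2}$.

**Part 3.** The drift of $\mu'$ is $u'=\varepsilon\nabla F/(1+\varepsilon F)$. We have $\varepsilon\le1/2$ and $|\partial_s^a\partial_y^\beta F|\le k^{2a+|\beta|}$. For $2a+|\beta|\le2r$, the product rule gives
$$\|\partial_s^a\partial_y^\beta u'(s,y)\|\le C\varepsilon k^{2a+|\beta|}h(s).$$
By (D.1), $\|w'\|\le C\varepsilon k^{2r}$, which is at most one for small $c_2$. Finally, $\|u'(s,y)\|\le2\varepsilon h(s)$ gives $\|w'\|_{H'}\le2\varepsilon$. ∎

## References

- Bickel, P. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics*.
- Block, A., Foster, D., Krishnamurthy, A., Simchowitz, M. and Zhang, C. (2023). Butterfly effects of SGD noise: Error amplification in behavior cloning and autoregression. Preprint.
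- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR*.
- Chewi, S., Kalavasis, A., Mehrotra, A. and Montasser, O. (2025). DDPM score matching and distribution learning. arXiv:2504.05161.
- Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*.
- Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*.
- Fournié, E., Lasry, J.-M., Lebuchoux, J., Lions, P.-L. and Touzi, N. (1999). Applications of Malliavin calculus to Monte Carlo methods in finance. *Finance and Stochastics*.
- Ge, R., Kakade, S., Kidambi, R. and Netrapalli, P. (2019). The step decay schedule. *NeurIPS*.
- Hu, C., Chen, H., Shao, S. and Dong, Y. (2026). Large diffusion models need more than EMA. arXiv:2610.22945.
- Hurault, S., Terris, M., Moreau, T. and Peyré, G. (2025). From score matching to diffusion: A fine-grained error analysis in the Gaussian setting. arXiv:2503.11615.
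- Jain, P., Kakade, S., Kidambi, R., Netrapalli, P., Pillutla, K. and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*.
- Karras, T., Aittala, M., Lehtinen, J., Hellsten, J., Aila, T. and Laine, S. (2024). Analyzing and improving the training dynamics of diffusion models. *CVPR*.
- Koike, Y. (2026). Wasserstein bounds for denoising diffusion probabilistic models via the Föllmer process. arXiv:2605.18069.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'IHP Probabilités et Statistiques*.
- Li, X. and Gu, Q. (2025). Understanding SGD with exponential moving average: A case study in linear regression. arXiv:2502.14123.
- Liu, M., Shang, Z. and Yang, Y. (2023). Scalable statistical inference in non-parametric least squares. Preprint.
- Meterez, A., Nair, P., Morwani, D., Pehlevan, C. and Kakade, S. (2026). Anytime pretraining: Horizon-free learning-rate schedules with weight averaging. arXiv:2602.03702.
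- Newey, W. (1994). The asymptotic variance of semiparametric estimators. *Econometrica*.
- Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*.
- Razafindralambo, R., Sun, R., Precioso, F., Garreau, D. and Mattei, P.-A. (2026). When are two scores better than one? Investigating ensembles of diffusion models. arXiv:2601.11444.
- Song, Y., Durkan, C., Murray, I. and Ermon, S. (2021). Maximum likelihood training of score-based diffusion models. *NeurIPS*.
- Song, Y. and Ermon, S. (2020). Improved techniques for training score-based generative models. *NeurIPS*.
- Strasman, S., Surendran, S. and Le Corff, S. (2026). Non-asymptotic convergence of stochastic gradient descent in score-based generative models. arXiv:2607.04775.
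- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Wu, J., Zou, D., Braverman, V., Gu, Q. and Kakade, S. (2022). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. *ICML*.
- Zhao, Q., Li, X. and Gu, Q. (2026). Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.
- Zou, D., Wu, J., Braverman, V., Gu, Q. and Kakade, S. (2021). Benign overfitting of constant-stepsize SGD for linear regression. *COLT*.
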